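# Optimal Weak Regret for Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits with $K$ arms over a horizon $T$ that is divided into $M$ unknown segments. Each segment has a Condorcet winner, which beats every other arm with probability at least $1/2+\Delta$. Kolpaczki, Bengs and Hüllermeier (2022) bounded the expected binary weak regret by $\mathcal O(KM\log(K+T)/\Delta^2)$, using an algorithm that is given $\Delta$. We introduce *Confirm the Winner*, an algorithm that is given none of $\Delta$, $M$ and $T$, and show that its expected binary weak regret is

$$\mathcal O\left(\frac{MK+(M-1)\log_+(T\Delta^2/M)}{\Delta^2}\right),$$

where $\log_+x=\max\{0,\log x\}$. The preferences may vary arbitrarily within a segment, so only changes of the winner have to be counted. We also prove a lower bound that matches this rate, capped at $T$, up to a universal constant for all $K\ge3$, $M$, $T$ and $\Delta\le1/4$. Finally, we show that the same algorithm adapts to the gaps of the individual segments.

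## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and receives a noisy reward. When the feedback comes from people, comparisons are often easier to obtain than rewards. This leads to *dueling bandits* (Yue et al., 2012), where the learner picks two arms and sees which of them wins. The usual target is the *Condorcet winner* (CW), an arm that beats every other arm with probability above $1/2$.

If a user only needs one good option among the two on display, the natural loss is the *binary weak regret*, the number of time steps in which neither arm is the CW. A learner that has found the CW can keep testing it against other arms at no cost. In a stationary environment, the expected regret can therefore remain bounded as $T$ grows (Chen & Frazier, 2017).

Preferences may change, however, and the CW with them. Kolpaczki et al. (2022) studied weak regret with $M$ stationary segments and minimal gap $\Delta$. Their algorithm *Beat the Winner Reset* (BtWR) has the guarantee

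$$\frac{21KM}{\Delta^2}\log(K+T),$$

and its round lengths are computed from $\Delta$. Their lower bound of order $\sqrt{KMT}$ is gap-free and does not show whether this guarantee is tight. This leaves open what a change of the winner really costs, and whether that cost can be attained without knowing the gap.

### 1.1. Our Contributions

We answer both questions. In Section 3 we present *Confirm the Winner* (CtW), whose only input is $K$. Our main result, Theorem 3.7, bounds its regret by $\mathcal O\big((K+\log_+(T\Delta^2/M))/\Delta^2\big)$ per segment. This improves the guarantee of BtWR in three ways:

- The number of arms and the logarithm are added rather than multiplied. This saves a factor of order at least $\min\{K,\log(K+T)\}$.
- No knowledge of $\Delta$ is required.
- Only the winner has to be constant on a segment. The preference matrix may change at every step.

Theorem 3.8 gives a second bound for the same algorithm, in which each segment is charged according to its own gap.

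In Section 4 we prove a matching lower bound, valid even for learners that know $\Delta$, $M$ and $T$. For $K\ge 3$ and $\Delta\le1/4$, the minimax binary weak regret is thus

$$\Theta\left(\min\left\{T,\ \frac{MK+(M-1)\log_+(T\Delta^2/M)}{\Delta^2}\right\}\right).$$

These results concern the order of the regret. Our constants are large, we have not optimized them, and we make no empirical claims.

### 1.2. Related Work

Weak regret in stationary environments was studied by Chen & Frazier (2017), Peköz et al. (2020), Saad et al. (2024) and Wang & Ding (2026). As the last of these papers points out, the results of Saad et al. (2024) give the optimal binary rate $K/\Delta^2$. Our rate is therefore not new for a single constant matrix.

The closest work is that of Kolpaczki et al. (2022), whose gap-dependent bounds for non-stationary weak regret are the best we know of. Besides BtWR they propose DETECT, which needs sufficiently long segments and whose bound also contains the product $KM\log T$.

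Other work on non-stationary dueling bandits concerns strong regret. Saha & Gupta (2022) obtain $\tilde{\mathcal O}(\sqrt{KMT})$ for known $M$. Kleine Buening & Saha (2023) obtain $\tilde{\mathcal O}(K\sqrt{MT})$ for an unknown number of winner changes, and Suk & Agarwal (2023) improve the dependence on $K$ under transitivity assumptions. Dividing these bounds by $\Delta$ gives bounds on binary weak regret, but these grow like $\sqrt T$.

Several ingredients of CtW are known:

- Its bandit subroutine combines Tsallis regularization (Audibert & Bubeck, 2009) with implicit exploration (Kocák et al., 2014; Neu, 2015). Saad et al. (2024) already use Tsallis regularization for weak regret.
- Letting two bandit algorithms play each other goes back to Ailon et al. (2014). We analyze this as Saha & Gaillard (2022) do.
- Proposing a candidate and then verifying it follows Karnin (2016).
- Randomly timed tests at many scales appear in Auer et al. (2019).
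- In change detection with one sampled stream per step, the cost of finding the changed stream can be separated from the cost of controlling false alarms (Gopalan et al., 2021; Xu et al., 2021).

The new parts of the algorithm are the rules that adapt the length of a round and the evidence needed to discard an arm. Our lower bound hides a change in a rarely explored window, as in Garivier & Moulines (2011). It needs a further argument, because under weak regret the learner can compare the old winner with every arm for free.

## 2. Problem Formulation

There are $K\ge3$ arms, numbered $1,\dots,K$. Preference matrices $(p^{(t)}_{i,j})$ for $t=1,\dots,T$ are fixed in advance, with entries in $[0,1]$ and $p^{(t)}_{i,j}+p^{(t)}_{j,i}=1$. At time $t$ the learner plays a pair $(I_t,J_t)$, possibly with $I_t=J_t$, and observes the winner. Given the past and the pair, $I_t$ wins with probability $p^{(t)}_{I_t,J_t}$.

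The horizon is partitioned into consecutive nonempty intervals $S_1,\dots,S_M$, called *segments*. For each $m$ there are an arm $a_m^*$ and a gap $\Delta_m\in(0,1/2]$ such that

$$p^{(t)}_{a_m^*,j}\ge\tfrac12+\Delta_m\qquad\text{for all } t\in S_m \text{ and } j\ne a_m^*.$$

We put $\Delta=\min_m\Delta_m$. The model of Kolpaczki et al. (2022) is the special case in which the matrix is constant on each segment. The cumulative binary weak regret is

$$R(T)=\sum_{m=1}^M\sum_{t\in S_m}\mathbb I\{a_m^*\notin\{I_t,J_t\}\}.$$

Throughout, $\log$ is the natural logarithm, $x_+=\max\{x,0\}$, and $C$ denotes a universal constant.

## 3. Confirm the Winner

CtW uses an adversarial bandit algorithm, specified in Appendix A, in two ways. Each call starts fresh copies of it and takes $n$ time steps.

- $\mathrm{Elect}(n)$ lets two copies choose the two arms of each duel independently. Each copy receives loss $1$ if its side loses and $0$ otherwise. The call returns the arm that the first copy played in a uniformly random one of the $n$ steps.
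- $\mathrm{Match}(a,n)$ plays $a$ against opponents that one copy chooses among the other arms. The copy receives loss $1$ if $a$ wins and $0$ otherwise. The call returns the *score* $z=(\text{defeats of }a-\text{wins of }a)/\sqrt n$.

The algorithm works in rounds. Its state consists of a *size* $N$, possibly an *incumbent* arm, and the incumbent's *credit* $c$.

A *trial of length $n$* runs $\mathrm{Match}(a,n)$ for a *candidate* $a$. The candidate is the incumbent if there is one, and is otherwise obtained by first calling $\mathrm{Elect}(n)$. The trial is *passed* if $z\le-\theta\sqrt K$, where $\theta=3000$. In an *idle* step, CtW plays any pair that contains the incumbent, or any pair at all if there is none.

Let $q_k=\lceil\log_2(k+2)\rceil$. For $0\le k\le\log_2N$, *group $k$* of a round consists of $6q_k$ trials of length $N/2^k$. Let $Z_k$ be the $2q_k$-th largest score in this group, and define the *penalty* $F$ of the round by

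$$G=\max\Big\{0,\ \max_k q_k\big((Z_k)_+^2-6\big)\Big\},\qquad F=\tfrac14e^{G/8}. \tag{1}$$

**Algorithm 1: Confirm the Winner (CtW)**

*Input:* $K$. Start with $N=1$, $c=0$ and no incumbent, and repeat the following round.

1. Draw $U$ uniformly from $\{0,\dots,N-1\}$ and idle for $U$ steps.
2. Play the groups in the order $k=\log_2N,\dots,1,0$.
3. Idle for $N-U$ steps.
4. If some group $k$ has at least $2q_k$ passed trials, take the first such group and *confirm* a most frequent candidate among its passed trials. This arm becomes or remains the incumbent. Set $c\leftarrow c+2N$ and then $N\leftarrow N/4$.
5. If no arm was confirmed:
   - If there is an incumbent, set $c\leftarrow c-NF$. If now $c<0$, *remove* the incumbent and set $c\leftarrow0$.
   - Set $N\leftarrow2N$.

A trial can only be passed if its length is at least $\theta^2K$, so $N$ is always a positive integer power of two or $1$. We count $1$ as a power of two below. The duration of a round is determined by the state at its start. Since $q_k\le k+1$, it lies between $N$ and $N+12N\sum_{k\ge0}(k+1)2^{-k}=49N$.

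The size and the credit have different tasks. The size searches for the unknown scale of the problem. Without the short trials and the random offset $U$, a few well-placed changes could spoil every round and make $N$ grow without bound. The credit determines how much evidence is needed to remove the incumbent. Since penalties accumulate, many short changes wear it down together, and this yields $\log(T\Delta^2/M)$ in place of $\log T$.

**Notation for the analysis.** Round $r$ has size $N_r$ and initial credit $c_r$, and it starts in segment $S_{m_r}$. Let $\rho$ be the last round that starts by time $T$, so that $\sum_{r<\rho}N_r\le T$. A round $r<\rho$ is *inner* if $m_{r+1}=m_r$, and *crossing* otherwise. A round is *safe* if it is inner and its incumbent is $a^*_{m_r}$. Safe rounds incur no regret.

We write $\mathbb P_r$ and $\mathbb E_r$ for conditioning on everything before round $r$. This history determines whether $r<\rho$ and which type the round has.

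### CtW Stationary Regret Analysis

We first study the algorithm while the winner stays the same. The lemmas are stated for an arbitrary segment so that we can use them again later. Their proofs are in Appendices A and B.

**Lemma 3.1.** *Consider a call whose $n$ steps lie in $S_m$, and condition on everything before it.*

1. *$\mathrm{Elect}(n)$ returns an arm other than $a_m^*$ with probability at most $10\sqrt K/(\Delta_m\sqrt n)$.*
2. *If $a=a_m^*$, the score of $\mathrm{Match}(a,n)$ satisfies $\mathbb P(z\ge x-2\Delta_m\sqrt n)\le e^{-x^2/2}$ for all $x>0$.*
3. *If $a\ne a_m^*$, it satisfies $\mathbb P(z\le2\Delta_m\sqrt n-x)\le10\sqrt K/x$ for all $x>0$.*

The tail in part 2 does not involve $K$. This is why the number of arms and the confidence level will enter the regret additively. The next lemma passes from single trials to whole rounds.

**Lemma 3.2.** *Let $r$ be an inner round in $S_m$.*

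1. *An arm other than $a_m^*$ is confirmed with $\mathbb P_r$-probability at most $1/14$.*
2. *If the round is safe, then $\mathbb E_r[F^4]\le3^{-4}$.*
3. *If the round is safe and $N_r\Delta_m^2\ge\theta^2K$, then $\mathbb P_r(\text{no confirmation})\le2e^{-N_r\Delta_m^2/2}$.*

We measure progress within a segment by

$$V_r=N_r+c_r\,\mathbb I\{\text{the incumbent of round } r \text{ is } a^*_{m_r}\}.$$

This quantity tends to grow, whatever the state in which the algorithm enters the segment.

**Lemma 3.3.** *For every $m$ and $x>0$,*

$$\mathbb E\Bigg[\sum_{r\text{ inner},\ m_r=m}\frac{N_r}{(V_r+x)^2}\Bigg]\le\frac4x.$$

*Moreover, the rounds that start in $S_m$, are not safe, and have $N_r\le x$ have expected total size at most $17x$.*

It remains to control rounds of large size. Fix $\lambda\ge0$ and powers of two $n_1,\dots,n_M$ such that

$$n_m\le|S_m|\quad\Longrightarrow\quad n_m\Delta_m^2\ge\theta^2(K+\lambda). \tag{2}$$

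These thresholds occur only in the analysis. Call round $r$ *large* if $N_r>n_{m_r}$, and *small* otherwise. Define

$$\Psi_r=\begin{cases}0&\text{if round } r \text{ is small},\\ N_r&\text{if it is large and has no incumbent},\\ 3N_r&\text{if it is large and has an incumbent}.\end{cases}$$

For $r<\rho$, let $B_r=N_r$ if the incumbent of round $r$ pays a penalty with $F\ge1000e^\lambda$ and is not removed. Let $B_r=0$ otherwise.

**Lemma 3.4.** *Under (2), every inner round satisfies*

$$\mathbb E_r[\Psi_{r+1}-\Psi_r]\le\begin{cases}-N_r/8+4\,\mathbb E_r[B_r]&\text{if it is large},\\ 6N_r&\text{if it is small and not safe},\\ 6N_re^{-\lambda}&\text{if it is small and safe}.\end{cases}$$

For a single segment, these lemmas give a bound that does not depend on the horizon.

**Theorem 3.5.** *If $M=1$, then CtW satisfies $\mathbb E[R(T)]\le CK/\Delta^2$.*

### CtW Non-Stationary Regret Analysis

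We now include the crossing rounds (see Appendix C for the proofs). Put

$$\kappa=\lceil2\log_2(9600M)\rceil,\qquad\Lambda=q_\kappa=\mathcal O(\log\log(16M)).$$

We use two choices of thresholds, both of which satisfy (2).

- **(A)** Every $n_m$ is the smallest power of two that is at least $\theta^2(K+\lambda)/\Delta^2$.
- **(B)** Each $n_m$ is the smallest power of two that is at least $\min\{|S_m|+1,\ \theta^2(\Lambda K+\lambda)/\Delta_m^2\}$.

Because of the random offset, the damage done by a change is proportional to the thresholds, however long the round is.

**Lemma 3.6.** *Under (A) or (B), let $r$ be a crossing round and $h_r=\sum_{m=m_r}^{m_{r+1}}n_m$. Then*

$$\mathbb E_r[\Psi_{r+1}-\Psi_r]\le\begin{cases}-N_r/8+4\,\mathbb E_r[B_r]+384h_r&\text{if it is large},\\ 6N_r&\text{if it is small}.\end{cases}$$

Summing over all rounds with choice (A) gives our main result.

**Theorem 3.7.** *For all $K\ge3$, $M$, $T$ and $\Delta$, CtW satisfies*

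$$\mathbb E[R(T)]\le C\,\frac{MK+(M-1)\log_+(T\Delta^2/M)}{\Delta^2}.$$

Choice (B) shows that one difficult segment does not make the others expensive.

**Theorem 3.8.** *For every $\lambda\ge0$, CtW satisfies*

$$\mathbb E[R(T)]\le C\sum_{m=1}^M\min\left\{|S_m|,\ \frac{K\log\log(16M)+\lambda}{\Delta_m^2}\right\}+CTe^{-\lambda}.$$

*In particular, with $H=\sum_m\Delta_m^{-2}$, its expected regret is $\mathcal O\big(H\,(K\log\log(16M)+\log_+(T/H))\big)$.*

## 4. Weak Regret Lower Bounds

The next theorem, proved in Appendix D, shows that no term in Theorem 3.7 can be improved. Its instances lie in the piecewise-stationary model of Kolpaczki et al. (2022).

**Theorem 4.1.** *There is a universal constant $c_0>0$ with the following property. Let $K\ge3$, $M,T\ge1$ and $0<\Delta\le1/4$, and consider any algorithm, which may know these parameters. Then there is an instance with at most $M$ segments on which*

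$$\mathbb E[R(T)]\ge c_0\min\left\{T,\ \frac{MK+(M-1)\log_+(T\Delta^2/M)}{\Delta^2}\right\}.$$

*In each segment of this instance the arms are totally ordered, and the better of any two arms wins with probability exactly $1/2+\Delta$.*

The logarithm arises when *two* arms overtake the old winner at once. To learn which of them is better, the learner must play a pair without the old winner. Doing so too readily is expensive when nothing has changed. It must therefore collect evidence of the change first, and in the meantime each of its pairs contains at most one of the two arms.

## 5. Conclusion

We have determined the minimax binary weak regret of non-stationary dueling bandits up to a universal constant. A change of the winner costs order $K/\Delta^2$ for finding the new one, plus order $\log_+(T\Delta^2/M)/\Delta^2$ for giving up the old one. A single algorithm attains this rate without knowing the gap, the number of changes or the horizon. We do not know whether the factor $\log\log(16M)$ in Theorem 3.8 is necessary. Other natural next steps are practical constants and a sharp gap-dependent rate for the gap-weighted weak regret.

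## References

Ailon, N., Karnin, Z., and Joachims, T. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

Chen, B. and Frazier, P. I. Dueling bandits with weak regret. *ICML*, 2017.

Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

Gopalan, A., Lakshminarayanan, B., and Saligrama, V. Bandit quickest changepoint detection. *NeurIPS*, 2021.

Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

Kleine Buening, T. and Saha, A. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. *AISTATS*, 2023.

Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

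Kolpaczki, P., Bengs, V., and Hüllermeier, E. Non-stationary dueling bandits. arXiv:2202.00935, 2022.

Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

Peköz, E., Ross, S. M., and Zhang, Z. Dueling bandit problems. *Probability in the Engineering and Informational Sciences*, 2020.

Saad, E. M., Carpentier, A., Kocák, T., and Verzelen, N. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.

Saha, A. and Gaillard, P. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

Saha, A. and Gupta, S. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. *ICML*, 2022.

Suk, J. and Agarwal, A. When can we track significant preference shifts in dueling bandits? *NeurIPS*, 2023.

Wang, P. and Ding, Y.-X. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

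Xu, Q., Mei, Y., and Moustakides, G. V. Optimum multi-stream sequential change-point detection with sampling control. *IEEE Transactions on Information Theory*, 2021.

Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

## A. Analysis of the Subroutines

The bandit algorithm runs for $n$ steps on a set of at most $K$ arms, with $\eta=n^{-1/2}$ and $\gamma=(Kn)^{-1/2}$. On the probability simplex, define

$$\Phi_s(w)=\eta\sum_{u=1}^s\langle w,\hat\ell_u\rangle-2\sum_j\sqrt{w(j)}.$$

In step $s$ the algorithm draws $A_s$ from the minimizer $w_s$ of $\Phi_{s-1}$, observes a loss $L_s\in[0,1]$, and sets

$$\hat\ell_s(j)=\frac{L_s\,\mathbb I\{A_s=j\}}{w_s(j)+\gamma}.$$

Let $\mu_s(j)$ be the conditional mean of $L_s$ given the past and $A_s=j$. It may depend on the past. The following bound uses standard arguments, which we include for completeness.

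**Lemma A.1.** *For every fixed arm $i$ in the set,*

$$\mathbb E\Big[\Big(\sum_{s=1}^n(L_s-\mu_s(i))\Big)_+\Big]\le5\sqrt{Kn}.$$

*Proof.* The minimizer $w_s$ has positive coordinates. Take any $w$ in the simplex and write $d_j=\sqrt{w_s(j)}-\sqrt{w(j)}$. First-order optimality gives

$$\Phi_{s-1}(w)-\Phi_{s-1}(w_s)=\sum_j\frac{d_j^2}{\sqrt{w_s(j)}}.$$

Using $w(j)\ge w_s(j)-2d_j\sqrt{w_s(j)}$ and minimizing over each $d_j$, we obtain

$$\Phi_s(w)-\Phi_{s-1}(w_s)\ge\eta\langle w_s,\hat\ell_s\rangle-\eta^2\sum_jw_s(j)^{3/2}\hat\ell_s(j)^2.$$

Take $w=w_{s+1}$ and sum over $s$. We have $\min\Phi_0\ge-2\sqrt K$ and $\min\Phi_n\le\eta\sum_s\hat\ell_s(i)$. Also $L_s-\langle w_s,\hat\ell_s\rangle=\gamma\sum_j\hat\ell_s(j)$. With $D=\sum_s(\hat\ell_s(i)-\mu_s(i))$, it follows that

$$\sum_s(L_s-\mu_s(i))\le\frac{2\sqrt K}{\eta}+\eta\sum_{s,j}w_s(j)^{3/2}\hat\ell_s(j)^2+\gamma\sum_{s,j}\hat\ell_s(j)+D_+.$$

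All four terms on the right are nonnegative, and the first equals $2\sqrt{Kn}$. Given the past, $\hat\ell_s(j)$ has mean at most $1$ and second moment at most $1/w_s(j)$. Since $\sum_j\sqrt{w_s(j)}\le\sqrt K$, the second and third terms each have expectation at most $\sqrt{Kn}$.

For the last term, put $x_s=\gamma L_s\mathbb I\{A_s=i\}/w_s(i)$. Then

$$\gamma\hat\ell_s(i)\le \frac{x_s}{1+x_s}\le\log(1+x_s).$$

The conditional mean of $e^{\gamma\hat\ell_s(i)}$ is therefore at most $1+\gamma\mu_s(i)\le e^{\gamma\mu_s(i)}$. Hence $\mathbb E[e^{\gamma D}]\le1$, and $\mathbb E[D_+]\le1/\gamma=\sqrt{Kn}$. ∎

**Proof of Lemma 3.1.**

*Part 1.* Mark the quantities of the second copy by primes. Then $L_s+L'_s=1$, and

$$\mu_s(a_m^*)\le\tfrac12,\qquad\mu'_s(a_m^*)\le\tfrac12-\Delta_m\big(1-w_s(a_m^*)\big).$$

Adding the bounds of Lemma A.1 for the two copies gives

$$\Delta_m\,\mathbb E\sum_s\big(1-w_s(a_m^*)\big)\le10\sqrt{Kn}.$$

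The left side equals $n\Delta_m$ times the probability of returning a wrong arm.

*Part 2.* The quantity $z\sqrt n$ is a sum of $n$ increments in $\{-1,1\}$, each with conditional mean at most $-2\Delta_m$. The claim is the Azuma–Hoeffding inequality.

*Part 3.* Here $a_m^*$ is available as an opponent, $\mu_s(a_m^*)\le1/2-\Delta_m$, and $z\sqrt n=\sum_s(1-2L_s)$. Therefore

$$2\Delta_m\sqrt n-z\le\frac2{\sqrt n}\sum_s\big(L_s-\mu_s(a_m^*)\big).$$

By Lemma A.1, the positive part of the left side has mean at most $10\sqrt K$. Apply Markov's inequality. ∎

We record two consequences for a match of length $n$ inside $S_m$:

$$\mathbb P(\text{passed})\le \frac{10}\theta=\frac1{300}\qquad\text{if }a\ne a_m^*, \tag{3}$$

$$\mathbb P(\text{not passed})\le e^{-n\Delta_m^2/2}\le\frac1{300}\qquad\text{if }a=a_m^*\text{ and }n\Delta_m^2\ge\theta^2K. \tag{4}$$

## B. CtW Stationary Weak Regret Analysis

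**Proof of Lemma 3.2.** For each $q\ge1$, exactly $2^{q-1}$ integers $k\ge0$ have $q_k=q$. The bounds for a trial hold conditionally on all earlier trials, so they multiply over any fixed set of trials.

*Part 1.* Suppose a wrong arm is confirmed through group $k$. Then at least half of the passed trials of that group, hence at least $q_k$ trials, had wrong candidates. By (3) and $\binom{6q}{q}\le(6e)^q\le17^q$, the probability is at most

$$\sum_{q\ge1}2^{q-1}\Big(\frac{17}{300}\Big)^q=\frac{17}{266}<\frac1{14}.$$

*Part 2.* Let $s>0$. If $G\ge s$, some group $k$ has $2q_k$ scores of at least $\sqrt{6+s/q_k}$. By Lemma 3.1(2) and $\binom{6q}{2q}\le64^q$,

$$\mathbb P_r(G\ge s)\le\sum_{q\ge1}2^{q-1}64^qe^{-6q-s}\le e^{-s}.$$

Hence $\mathbb E_r[F^4]=\mathbb E_r[e^{G/2}]/256\le2/256<3^{-4}$.

*Part 3.* Since $q_0=1$, a confirmation occurs if the first two trials of group $0$ are passed. Apply (4) to both. ∎

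**Proof of Lemma 3.3.** Fix an inner round $r$ in $S_m$, and write $N=N_r$, $W=V_r+x$ and $W'=V_{r+1}+x$. We claim that

$$\mathbb E_r\Big[\frac1{W'}\Big]-\frac1W\le-\frac N{4W^2}. \tag{5}$$

Suppose first that the round is not safe, so that $W=N+x$. If no arm is confirmed, then $V_{r+1}=2N$. If $a_m^*$ is confirmed, it receives credit $2N$. By Lemma 3.2(1), we thus have $W'\ge2N+x$ with probability at least $13/14$. In all cases $W'\ge N/4+x$. Moreover,

$$\frac1{2N+x}-\frac1W\le-\frac N{2W^2},\qquad\frac1{N/4+x}-\frac1W\le\frac{3N}{W^2}.$$

This proves (5), because $-\frac{13}{28}+\frac3{14}=-\frac14$.

Now suppose that the round is safe, and put $Y=W+N$. After a confirmation, $W'=W+5N/4$. Otherwise $W'=2N+(c_r-NF)_++x$. In both cases $W'\ge Y-NF$ and $W'\ge2N$, so $Y\le W'(1+F/2)$. Therefore

$$\frac1{W'}-\frac1Y\le\frac{NF}{YW'}\le\frac{NF(1+F/2)}{Y^2}.$$

Lemma 3.2(2) gives $\mathbb E_r[F+F^2/2]\le\frac13+\frac1{18}<\frac12$. Since $W\le Y\le2W$, we conclude that

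$$\mathbb E_r\Big[\frac1{W'}\Big]-\frac1W\le\frac N{2Y^2}-\frac N{WY}\le-\frac N{2WY}\le-\frac N{4W^2}.$$

The inner rounds of $S_m$ are consecutive, so their differences $1/W-1/W'$ sum to at most $1/x$. Summing (5) proves the first assertion.

An inner round that is not safe and has $N_r\le x$ satisfies $(V_r+x)^2\le4x^2$. Such rounds therefore have expected total size at most $16x$. At most one round starting in $S_m$ is not inner, and it adds at most $x$. ∎

We need two auxiliary lemmas, which apply to inner and crossing rounds alike. Call a round *decisive* if it confirms an arm, or if it has an incumbent and $F\ge1000e^\lambda$. Say that group $k$, with trial length $n$, *resolves* a number $d>0$ if

$$nd^2\ge\theta^2K\qquad\text{and}\qquad q_knd^2\ge\theta^2(K+\lambda).$$

**Lemma B.1.** *Let $r<\rho$ and fix the offset $U$. Suppose that group $k$ resolves $d$. Let $\varphi$ be the fraction of its trials that are not contained in a single segment with gap at least $d$. Then*

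$$\mathbb P_r(\text{not decisive}\mid U)\le\tfrac1{50}+3\varphi.$$

*Proof.* Call a trial of the group *clear* if it is passed, or if the round has an incumbent and $z\ge d\sqrt n$. Consider a trial inside a segment $S_m$ with $\Delta_m\ge d$.

- If there is no incumbent, it is unclear with probability at most $2/300$, by Lemma 3.1(1) and (4).
- If the incumbent is $a_m^*$, this probability is at most $1/300$, by (4).
- If the incumbent is another arm, it is at most $1/300$, by Lemma 3.1(3) with $x=\theta\sqrt K$.

The expected fraction of unclear trials is thus at most $2/300+\varphi$. By Markov's inequality, this fraction exceeds $1/3$ with probability at most $1/50+3\varphi$.

If it does not exceed $1/3$, at least $4q_k$ trials are clear. If $2q_k$ of them are passed, an arm is confirmed. Otherwise there is an incumbent and $Z_k\ge d\sqrt n$. In that case

$$G\ge q_k(nd^2-6)\ge\theta^2(K+\lambda)/2,$$

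and (1) gives $F\ge1000e^\lambda$. ∎

**Lemma B.2.** *Let $r<\rho$. If round $r$ is small, then $\Psi_{r+1}-\Psi_r\le6N_r$. If it is large, then*

$$\Psi_{r+1}-\Psi_r\le-N_r/4+4N_r\,\mathbb I\{\text{not decisive}\}+4B_r.$$

*Proof.* The first claim follows from $\Psi_{r+1}\le3N_{r+1}\le6N_r$. For a large round there are three cases.

- If an arm is confirmed, then $\Psi_{r+1}\le3N_r/4$ and $\Psi_r\ge N_r$.
- If the incumbent is removed, then $\Psi_{r+1}\le2N_r$ and $\Psi_r=3N_r$.
- Otherwise $\Psi_{r+1}-\Psi_r\le\Psi_r\le3N_r$, and either the round is not decisive or $B_r=N_r$. ∎

**Proof of Lemma 3.4.** An inner round in $S_m$ has $N_r\le|S_m|$. If it is large, (2) shows that group $0$ resolves $\Delta_m$. Lemma B.1 applies with $\varphi=0$, and Lemma B.2 gives the first bound. The second bound is part of Lemma B.2.

For a small safe round, $\Psi_{r+1}=0$ unless $N_r=n_m$ and there is no confirmation. If $N_r=n_m$, then (2) and Lemma 3.2(3) bound the probability of no confirmation by $2e^{-\theta^2(K+\lambda)/2}\le e^{-\lambda}$. This gives the third bound. ∎

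**Proof of Theorem 3.5.** Take $\lambda=0$, and let $n=n_1$ be the smallest power of two that is at least $\theta^2K/\Delta^2$. All rounds $r<\rho$ are inner. Call a round $r\le\rho$ *exposed* if it does not start with incumbent $a_1^*$, and let $Q$ be the total size of the exposed rounds. Then $R(T)\le49Q$.

We first bound

$$D=\mathbb E\Bigg[\sum_{r\text{ safe},\ N_r\ge n}N_r\,\mathbb I\{\text{the incumbent is removed in round } r\}\Bigg].$$

Removal in a safe round requires that there is no confirmation and that $V_r<N_r(1+F)$. For $N_r\ge n$, the Cauchy–Schwarz inequality and Lemma 3.2 give

$$\mathbb P_r(\text{removal})\le\frac{N_r^2}{V_r^2}\,\mathbb E_r\big[(1+F)^2\,\mathbb I\{\text{no confirmation}\}\big]\le\frac{N_r^2}{V_r^2}\Big(\frac43\Big)^2\sqrt2\,e^{-N_r\Delta^2/4}\le\frac{27}{\Delta^4V_r^2}.$$

The last step uses $u^2e^{-u/4}\le9$ for $u\ge0$. Since $V_r\ge(V_r+n)/2$, Lemma 3.3 yields $D\le432/(\Delta^4n)\le n$.

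Now put $\tilde\Psi_r=\Psi_r\,\mathbb I\{r\text{ is exposed}\}$. For exposed rounds $r<\rho$, the first two bounds of Lemma 3.4 also hold for $\tilde\Psi$, because $\tilde\Psi_r=\Psi_r$ and $\tilde\Psi_{r+1}\le\Psi_{r+1}$. For a safe round, $\tilde\Psi_r=0$ and

$$\tilde\Psi_{r+1}\le2N_r\,\mathbb I\{N_r\ge n\text{ and the incumbent is removed}\}.$$

An incumbent other than $a_1^*$ earns all its credit in exposed rounds. Such incumbents earn at most $2Q$ in total, so the sum of $B_r$ over exposed rounds is at most $2Q/1000$. By Lemma 3.3, the small exposed rounds have expected total size at most $17n$. Summing the increments from $\tilde\Psi_1=0$ gives

$$\mathbb E\Big[\tilde\Psi_\rho+\frac18\sum_{r<\rho\text{ large and exposed}}N_r\Big]\le\frac{8}{1000}\mathbb E[Q]+102n+2D.$$

If round $\rho$ is large and exposed, its size is at most $\tilde\Psi_\rho$. Hence

$$\mathbb E[Q]\le17n+8\Big(\frac8{1000}\mathbb E[Q]+104n\Big).$$

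Since $Q$ is bounded, we can rearrange to get $\mathbb E[Q]\le1000n\le2000\,\theta^2K/\Delta^2$. ∎

## C. CtW Non-Stationary Weak Regret Analysis

**Proof of Lemma 3.6.** Small rounds are covered by Lemma B.2. Let the round be large and write $N=N_r$. Since $-\frac14+\frac{12}{100}\le-\frac18$, the same lemma reduces the claim to

$$\mathbb P_r(\text{not decisive})\le\frac3{100}+\frac{96h_r}N. \tag{6}$$

*Choice (A).* Let $n<N$ be the common threshold. The group with trial length $n$ resolves $\Delta$. Each of its trials occupies at most $2n$ consecutive steps and starts at a fixed time plus $U$. A given boundary between two segments therefore splits a given trial with probability at most $2n/N$.

The round contains at most $m_{r+1}-m_r$ boundaries, so $\mathbb E_r[\varphi]\le2h_r/N$. Lemma B.1 now gives (6).

*Choice (B).* Let $\sigma$ be the first time step of the first trial of the round. It is uniform on $N$ consecutive times. For each $m\in\{m_r,\dots,m_{r+1}\}$, we mark some of the possible values of $\sigma$ in $S_m$ as bad.

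If $n_m>\min\{N,|S_m|\}$, we mark all of them. There are fewer than $n_m$.

Otherwise $n_m\le N$ and $n_m\Delta_m^2\ge\theta^2(\Lambda K+\lambda)$. Let $k\ge0$ be the largest integer for which $n=N/2^k$ satisfies

$$nq_k\ge n_m\qquad\text{and}\qquad n\Lambda\ge n_m.$$

The value $k=0$ qualifies, and the second condition forces $n\ge\theta^2K/\Delta_m^2>1$. So $k$ exists and indexes a group, and this group resolves $\Delta_m$.

Groups with shorter trials are played first, and $q_{k+j}\le q_k+j$. Counted from $\sigma$, group $k$ is therefore complete after at most

$$\sum_{j\ge0}12(q_k+j)\,n2^{-j}\le48nq_k$$

steps. We mark the values of $\sigma$ among the last $48nq_k$ steps of $S_m$. Their number is bounded as follows.

- If $k>\kappa$, then $q_k\le2^{k/2+1}$ gives $48nq_k\le96N2^{-k/2}\le N/(100M)$.
- If $k\le\kappa$, the maximality of $k$ gives $nq_{k+1}<2n_m$ or $n\Lambda<2n_m$. Since $q_k\le\min\{q_{k+1},\Lambda\}$, we get $48nq_k<96n_m$.

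In total, at most $96h_r+N/100$ values are bad. For every other value of $\sigma$, some group lies entirely in the segment containing $\sigma$ and resolves the gap of that segment. Lemma B.1 then applies with $\varphi=0$, and (6) follows. ∎

**Proof of Theorems 3.7 and 3.8.** Use either choice of thresholds and put $\bar n=\sum_mn_m$. We have three estimates.

- By Lemma 3.3, the small rounds that are not safe have expected total size at most $17\bar n$.
- Each index $m$ occurs in $h_r$ for at most two crossing rounds, so $\sum_rh_r\le2\bar n$.
- The credit earned in rounds $r<\rho$ is at most $2T$. A round with $B_r>0$ uses up at least $1000e^\lambda B_r$ of it, so $\sum_rB_r\le Te^{-\lambda}/500$.

We sum Lemmas 3.4 and 3.6 over $r<\rho$. This is valid because $\rho\le T$ and the event $\{r<\rho\}$ is determined before round $r$. Since $\Psi_1=0$,

$$\mathbb E\Big[\Psi_\rho+\frac18\sum_{r<\rho\text{ large}}N_r\Big]\le768\bar n+102\bar n+\Big(6+\frac4{500}\Big)Te^{-\lambda}.$$

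If round $\rho$ is large, its size is at most $\Psi_\rho$. The large rounds thus have expected total size at most $8(870\bar n+7Te^{-\lambda})$. Safe rounds incur no regret, and any other round incurs at most $49N_r$. Therefore

$$\mathbb E[R(T)]\le C\big(\bar n+Te^{-\lambda}\big). \tag{7}$$

For Theorem 3.7, take choice (A) with $\lambda=\log_+(T\Delta^2/M)$. Then $\bar n\le2\theta^2M(K+\lambda)/\Delta^2$ and $Te^{-\lambda}\le M/\Delta^2$. For $M\ge2$, the claim follows from (7) and $M\le2(M-1)$. For $M=1$ it is Theorem 3.5.

For Theorem 3.8, take choice (B), for which

$$n_m\le\min\big\{4|S_m|,\ 2\theta^2(\Lambda K+\lambda)/\Delta_m^2\big\}.$$

The first assertion follows from (7), and the second by setting $\lambda=\log_+(T/H)$. ∎

## D. Weak Regret Lower Bound

**Proof of Theorem 4.1.** We identify a total order with the matrix in which the better arm wins with probability $1/2+\Delta$. For two such matrices, the Kullback–Leibler divergence of one duel is zero if they agree on the pair. Otherwise it equals

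$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.$$

By the chain rule, the divergence between the laws of two interactions is at most $16\Delta^2$ times the expected number, under the first law, of observed duels on which the matrices disagree.

Let $P_j$ be the order with arm $j$ on top and the other arms in order of their indices. It differs from $P_1$ only on pairs that contain $j$.

*Step 1: the term $MK/\Delta^2$.* Let $n=\lceil K/(576\Delta^2)\rceil$. Use $M$ consecutive blocks of length $n$, cutting the sequence at $T$ or extending the last block to $T$ as needed. Each block uses $P_j$ for an independent, uniformly random $j$.

Fix $t\le\min\{T,Mn\}$ and condition on the history before its block. Let $\mathbb Q_j$ be the law of the interaction in this block under $P_j$, up to the choice of the pair at time $t$. At most $n-1$ outcomes have been observed, and each duel involves at most two arms. Hence

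$$\sum_j\mathrm{KL}(\mathbb Q_1\|\mathbb Q_j)\le32\Delta^2(n-1).$$

The inequalities of Pinsker and Jensen give

$$\frac1K\sum_j\mathbb Q_j\big(j\in\{I_t,J_t\}\big)\le\frac2K+\sqrt{\frac{16\Delta^2(n-1)}K}\le\frac23+\frac16.$$

Averaging over the random instance, we find a fixed instance with

$$\mathbb E[R(T)]\ge\frac16\min\Big\{T,\ \frac{MK}{576\Delta^2}\Big\}. \tag{8}$$

*Step 2: the logarithmic term.* Put $y=T\Delta^2/M$, and assume that $M\ge2$ and $\log y\ge16$. Define

$$n=\Big\lfloor\frac{\log y}{256\Delta^2}\Big\rfloor,\qquad g=\Big\lceil\frac1{128\Delta^2}\Big\rceil,\qquad b=\Big\lfloor\frac M2\Big\rfloor,\qquad w=\Big\lfloor\frac T{bn}\Big\rfloor.$$

Since $\Delta\le1/4$, we have $n\ge1$. Hence $n\ge\log y/(512\Delta^2)$ and $g-1\le n/4$. Also $T/(Mn)\ge1$, which gives $w\ge T/(Mn)$.

Divide the first $bwn$ time steps into $b$ blocks, each consisting of $w$ windows of length $n$. The instance uses $P_1$, except that at most one window per block uses one of the orders

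$$P':\ 2\succ3\succ1\succ4\succ\dots\succ K,\qquad P'':\ 3\succ2\succ1\succ4\succ\dots\succ K.$$

We choose the matrices block by block so that each block has expected regret at least $n/8$. Later choices do not affect the regret in earlier blocks.

Suppose the earlier blocks are fixed, and let $\mathbb Q$ be the law of the interaction if the current block uses $P_1$ throughout. Call a pair *exploratory* if it omits arm $1$. If the expected number of exploratory pairs in the block is at least $n/8$ under $\mathbb Q$, we keep $P_1$.

Otherwise, some window contains at most $n/(8w)$ exploratory pairs in expectation. Let $A$ be the event that this window contains at least $g$ of them. Then

$$\mathbb Q(A)\le\frac n{8wg}\le\frac{16(n\Delta^2)^2}y\le\frac{(\log y)^2}{4096\,y}\le y^{-1/2}.$$

Let $\mathbb Q'$ and $\mathbb Q''$ be the laws obtained by using $P'$ and $P''$ in this window, with expectations $\mathbb E'$ and $\mathbb E''$. Restrict all three laws to the history up to the end of the window. By data processing,

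$$\mathbb Q'(A)\cdot\frac{\log y}2-\log2\le\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le16\Delta^2n\le\frac{\log y}{16}.$$

It follows that $\mathbb Q'(A)\le1/4$.

Now stop the interaction when the $g$-th exploratory pair of the window has been chosen, before its outcome is seen. If this never happens, stop at the end of the window. The orders $P'$ and $P''$ disagree only on the pair $\{2,3\}$, which is exploratory. The stopped versions of $\mathbb Q'$ and $\mathbb Q''$ thus have divergence at most $16\Delta^2(g-1)\le1/8$, and total variation distance at most $1/4$.

For $i\in\{2,3\}$, let $X_i\in[0,n]$ count the steps of the window that are completed before stopping and whose pair omits arm $i$. Outside $A$, the whole window is completed and at least $3n/4$ of its pairs contain arm $1$. Each of these pairs omits arm $2$ or arm $3$. Therefore

$$\mathbb E'[X_2]+\mathbb E''[X_3]\ge\mathbb E'[X_2+X_3]-\frac n4\ge\frac34\cdot\frac{3n}4-\frac n4\ge\frac n4.$$

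One of $P'$ and $P''$ thus causes expected regret at least $n/8$ in the window, and we choose it.

If the last block has an exceptional window, we keep its matrix until time $T$, which does not alter the regret in that window. The instance then has at most $2b-1$ changes and hence at most $M$ segments. Since $b\ge M/3$,

$$\mathbb E[R(T)]\ge\frac{bn}8\ge\frac{M\log y}{12288\,\Delta^2}. \tag{9}$$

*Step 3: combining the bounds.* If $M=1$ or $\log y<16$, then $MK+(M-1)\log_+y\le7MK$, and (8) proves the theorem. Otherwise, take the instance from Step 1 or Step 2 with the larger bound, and use $\min\{T,u+v\}\le\min\{T,u\}+v$ for $u,v\ge0$. ∎
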